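\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\def\rea{\mathbb{R}}
\def\cala{\mathcal{A}}
\def\cale{\mathcal{E}}
\def\calg{\mathcal{G}}
\def\calj{\mathcal{J}}
\def\calr{\mathcal{R}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{From Regulation to Almost Global Orbital Stabilization:\\
Mexican Sombrero Energy Functions for Analytic Systems\\ of Order at Least Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orbital stabilization by interconnection and damping assignment calls for an energy function that has its minimum on the desired orbit (a Mexican sombrero) and solves a matching equation. We prove that, for analytic control-affine systems of order at least four, a global solution can be obtained from a smooth regulator that dissipates some energy and has finitely many equilibria. These equilibria must be hyperbolic and linearly controllable, with at least two stable directions each. The assignable equilibria must have codimension at least two. The orbit must avoid them, be locally exponentially stabilizable, and be approachable from the stable equilibria of the regulator. The resulting feedback is smooth and static, and respects open convex input constraints. Its energy has the orbit as only local minimum. The other critical sets are one saddle cycle and as many saddle points as the regulator has equilibria. An analogous result holds for equilibrium targets. For order three there is no such bound on the number of saddles, even for the triple integrator. The result applies to the planar point-mass pendulum with any number $N\ge2$ of links and one arbitrarily weak motor at its base.
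\end{abstract}

\noindent{\em Keywords:} passivity-based control, nonlinear systems, orbital stabilization, Morse theory.

\section{Introduction}

The gait of a legged robot, the steady rotation of an electric machine and the waveform of an inverter are periodic solutions of a control system, and the design task is to make a closed orbit attractive. Yi, Ortega, Wu and Zhang \cite{YI} showed that this task fits into interconnection and damping assignment passivity-based control (IDA-PBC) \cite{ORT}. One either dissipates an energy shaped like a Mexican sombrero, or pumps and damps an energy towards a prescribed level. Both designs assume that the orbit is a plane curve in the chosen coordinates. Both also presuppose a solution of a matching partial differential equation (PDE). Few exact solutions are known, and recent work turns to approximate matching by neural networks \cite{BRO}.

Near an exponentially stabilizable orbit an energy function always exists \cite{HAU,SHI}, so the real difficulty is global. Topology generally forces further critical points, and every further local minimum is a well in which the closed loop can be caught. For the simple pendulum such wells are emptied in \cite{AST,YI} by pumping energy into them. For fully actuated systems they are avoided with navigation functions \cite{KOD}. For underactuated systems, control Lyapunov functions with several critical points have been sought numerically \cite{TSU}. Rifford \cite{RIF} constructs almost global stabilizers of driftless systems from nonsmooth Lyapunov functions, and Rantzer's densities \cite{RAN} certify almost global convergence, but neither provides a smooth energy. A recent swing-up design for a weakly actuated double pendulum still switches to a separate catching controller \cite{SAC}. We know of no general existence theorem for a global energy function with a single well and finitely many saddles, for underactuated systems with drift.

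This paper proves such a theorem for analytic systems of order $n\ge4$. It starts from a smooth regulator, such as plain damping injection, which dissipates an energy and has $\nu<\infty$ equilibria. These may be unrelated to the target, but must be hyperbolic and linearly controllable, with at least two stable directions. We also require that the assignable equilibria have codimension at least two. The target is any locally exponentially stabilizable periodic orbit that avoids them and can be approached from the stable equilibria of the regulator. Then {\em the matching PDE has a global solution whose only well is the target, and whose other critical sets are $\nu$ saddle points and one saddle cycle}. The orbit need not be planar, one input suffices, and the input may be bounded.

The proof changes the regulator only near finitely many curves. The solutions that leave a curve sweep a surface, and for $n\ge4$ a generic surface misses a curve. A solution can therefore be made to cross the modified region only once, which prevents unwanted recurrence. The argument establishes existence and does not give a closed formula.

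Section \ref{sec2} collects the background and Section \ref{sec3} states the problem. The main result is proved in Section \ref{sec4}. Section \ref{sec5} shows that it fails for $n=3$. Section \ref{sec6} treats mechanical systems and the $N$-link pendulum, and Section \ref{sec7} concludes.

\medskip
\noindent{\em Notation.} For a vector field $X$, $XV$ is the derivative of $V$ along $X$, and $\varphi_t$ is the flow. Smooth means $C^\infty$, and bounded means relatively compact. A {\em cutoff} is a smooth function with compact support and values in $[0,1]$. A {\em critical orbit} is an equilibrium or a periodic orbit. If it is hyperbolic, its {\em index} is the number of unstable eigenvalues or multipliers, and $W^u$ is its unstable manifold. A {\em saddle} has positive index, and a {\em sink} is an equilibrium of index zero. A subset of an $n$-manifold is {\em thin} if it lies in a countable union of submanifolds of dimension at most $n-2$.

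\section{Background on IDA-PBC and Morse Decompositions}
\label{sec2}

We study the system
\begin{equation}\label{sys}
\dot x=f(x)+g(x)u,\qquad x\in M,\quad u\in U\subset\rea^m .
\end{equation}
Throughout, $M$ is a connected real-analytic $n$-manifold with a smooth Riemannian metric, $f$ and $g=[g_1\cdots g_m]$ are analytic, $g$ has full rank $m\ge1$, and $U$ is open and convex. Open-loop inputs are piecewise continuous, with values in compact subsets of $U$.

A field $X=f+gk$ is {\em admissible} if the feedback $k$ is locally Lipschitz and takes values in $U$. Convex combinations of admissible fields with smooth weights are admissible. IDA-PBC looks for an admissible field of port-Hamiltonian form
\begin{equation}\label{ph}
X=(\calj-\calr)\nabla H,\qquad \calj=-\calj^\top,\quad \calr=\calr^\top .
\end{equation}
With $g^\perp$ a left annihilator of $g$, this requires the matching PDE $g^\perp f=g^\perp(\calj-\calr)\nabla H$. The set of {\em assignable equilibria} is
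$$
\cale:=\{x\in M\;|\;f(x)\in\im g(x)\}.
$$
At a point outside $\cale$ all admissible velocities are nonzero, and two parallel ones coincide.

The linearization of \eqref{sys} along a solution is controllable on an interval if and only if no nonzero solution of the adjoint equation annihilates $g$ there. In that case, variations of the input supported inside the interval move the end point in all directions. The property is open and feedback invariant. If it holds at an equilibrium, all nearby states can be steered to and from that equilibrium.

We call a locally Lipschitz field $X$ {\em ordered}, with {\em Morse sets} $\Lambda_1<\dots<\Lambda_r$, if these are disjoint compact invariant sets such that
\begin{itemize}
\item every solution is bounded in forward time and approaches one Morse set;
\item every solution bounded on $\rea$ either lies in a Morse set, or goes from some $\Lambda_i$ to some $\Lambda_j$ with $j<i$.
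\end{itemize}
The solutions bounded on $\rea$ then fill a compact, globally asymptotically stable set $\cala(X)$ \cite{HAL}, of which the $\Lambda_i$ are a Morse decomposition \cite{CON}. We use two standard facts.
\begin{enumerate}
\item[\em F1] There is a smooth proper $V\ge0$, constant on each Morse set, with $0=V(\Lambda_1)<\dots<V(\Lambda_r)$ and $XV<0$ elsewhere.
\item[\em F2] Fix a compact set and disjoint neighborhoods $O_i$ of the $\Lambda_i$. Every locally Lipschitz field that equals $X$ outside the compact set, and is uniformly close enough to $X$, is ordered. Its Morse sets lie in the $O_i$ and may be empty. If $\Lambda_i$ is a hyperbolic critical orbit and the perturbation is $C^1$-small near it, the new Morse set is its hyperbolic continuation.
\end{enumerate}
For {\em F1} see \cite{CON,LI}. On a manifold, $V$ is a sum of suitably truncated converse Lyapunov functions \cite{WIL,FAT} of the attractors formed by the unstable sets of $\Lambda_1,\dots,\Lambda_j$. Fact {\em F2} follows by separating the Morse sets with level sets of $V$, because the largest invariant subset of a compact set depends upper semicontinuously on the field.

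\section{Problem Formulation}
\label{sec3}

A {\em target} is an exponentially (orbitally) stable critical orbit $\Gamma$ of a smooth admissible field $Y$ defined near $\Gamma$. For instance, a simple closed orbit of \eqref{sys}, generated by a smooth $U$-valued periodic input, is a target if its transverse linearization is stabilizable \cite{HAU,SHI}.

A {\em global sombrero design} for $\Gamma$ is a smooth admissible field $X$ on $M$, with $X=Y$ on $\Gamma$, together with a smooth proper $H\ge0$, having the following properties.
\begin{enumerate}
\item[\em S1] The critical set of $H$ consists of finitely many hyperbolic critical orbits of $X$, and the Hessian of $H$ is nondegenerate in the directions normal to them. The target $\Gamma=H^{-1}(0)$ is the only local minimum, and the other critical orbits are saddles.
\item[\em S2] Equation \eqref{ph} holds off the critical circles of $H$. The matrix $\calr$ is smooth and positive definite on all of $M$. The matrix $\calj$ is smooth off those circles, and grows at most like the inverse distance to them.
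\end{enumerate}
Since $\dot H=-\nabla^\top H\,\calr\,\nabla H$, every solution then approaches a critical orbit. The states that do not converge to $\Gamma$ form a closed set of measure zero, namely the union of the stable manifolds of finitely many saddles. In particular, $\Gamma$ is almost globally asymptotically (orbitally) stable.

\begin{remark}
The pole of $\calj$ is unavoidable, since $X\neq0$ and $\nabla H=0$ on a critical circle \cite[Remark 2]{YI}. If there are no critical circles, all the data in \eqref{ph} are smooth.
\end{remark}

\section{Main Results}
\label{sec4}

\subsection{Existence of a global sombrero}

The construction starts from a solution of a regulation problem.

\begin{assumption}\label{ass1}
There are a smooth admissible field $X_0$ and a smooth proper $H_0\ge0$ with $X_0H_0\le0$, such that the only solutions on $\rea$ along which $H_0$ is constant are equilibria. The field $X_0$ has a finite number $\nu$ of equilibria. Each is hyperbolic of index at most $n-2$, and the linearization of \eqref{sys} at each is controllable.
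\end{assumption}

\begin{proposition}\label{main}
Consider the system \eqref{sys} with $n\ge4$, under Assumption \ref{ass1}, and a target $\Gamma$. Suppose that
\begin{enumerate}
\item[\em H1] the set $\cale$ is thin and, if $\Gamma$ is a periodic orbit, $\Gamma\cap\cale=\emptyset$;
\item[\em H2] every neighborhood of $\Gamma$ can be reached in open loop from every sink of $X_0$.
\end{enumerate}
Then $\Gamma$ has a global sombrero design with $X=X_0$ outside a compact set. It has exactly $\nu+1$ saddles: $\nu$ equilibria, and one critical orbit of index one, which is periodic if and only if $\Gamma$ is.
\end{proposition}

The next subsection prepares the tools. We then create a well at $\Gamma$, drain the wells of $X_0$ one at a time, and assign the energy. Until the end of Section \ref{sec4} we assume $n\ge4$.

\subsection{General position and thin modifications}

We use Sard's theorem in its parametric form \cite{HIR}: if a family of maps from a $d$-manifold is transverse to a submanifold of codimension greater than $d$, then almost every member of the family misses it.

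\begin{lemma}\label{paths}
Let $u_0:[0,T]\to U$ be smooth, and suppose that the linearization along the corresponding solution from $x_1$ is controllable on $[0,T]$. Let $S$ be thin, and let $X$ be a smooth field on an open set containing this solution. Then there are smooth inputs, arbitrarily close to $u_0$, whose solution $\beta$ from $x_1$ satisfies
\begin{itemize}
\item[(a)] $\beta(t)\notin S$ for $t>0$;
\item[(b)] $\beta(t)$ and $\beta(t')$ lie on different orbits of $X$ whenever $t\ne t'$.
\end{itemize}
\end{lemma}

\begin{proof}
A small $C^\infty$-neighborhood of $u_0$ is a Baire space of inputs with controllable linearization, and polynomials are dense in it. For a polynomial input the state and the adjoint solutions are analytic in time. Hence its linearization is controllable on every subinterval.

Properties (a) and (b) follow from countably many open conditions. For (a), we ask that $\beta([1/j,T])$ miss a compact piece of a submanifold of dimension at most $n-2$. For (b), we ask that
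\begin{equation}\label{chord}
\beta(t)=\varphi_\tau(\beta(t'))
\end{equation}
have no solution with $t-t'\ge1/j$ and $(\tau,\beta(t'))$ in a given compact part of the domain of the flow. Here $\tau$ may have either sign or be zero.

To see that each condition is dense, start from a polynomial input. Variations supported in $(t',t)$ fix $\beta(t')$ and move $\beta(t)$ in all directions. By compactness, one finite family of variations does so for all $t-t'\ge1/j$. Sard's theorem applies to (a) because $1+(n-2)<n$. It applies to (b) because \eqref{chord} imposes $n>3$ conditions on $(t,t',\tau)$.
\end{proof}

Call {\em regulator} a smooth admissible ordered field whose Morse sets are hyperbolic equilibria of index at most $n-2$ with controllable linearization. By LaSalle's principle $X_0$ is a regulator, its equilibria being ordered by $H_0$.

\begin{lemma}\label{generic}
Let $X$ be a regulator with no equilibrium on $\Gamma$. An arbitrarily $C^1$-small perturbation with compact support makes it a regulator for which $\Gamma\cap\cala(X)=\emptyset$ and no solution meets $\Gamma$ at two different times.
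\end{lemma}

\begin{proof}
Take $V$ from {\em F1}, and a sublevel set $\Omega$ with $\Gamma\cup\cala(X)$ in its interior. Consider the smooth admissible fields that equal $X$ outside a fixed compact neighborhood of $\Omega$ and are sufficiently $C^1$-close to $X$. They form a Baire space in the $C^\infty$ topology. They point into $\Omega$ along its boundary, and by {\em F2} they are regulators. Their local unstable manifolds $W_i$, taken in fixed small closed balls disjoint from $\Gamma$, vary continuously.

The fields that are analytic in the interior of $\Omega$ are dense, by analytic approximation of the feedback \cite[Section 2.5]{HIR}. For such a field, the linearization is controllable along every piece of a solution inside $\Omega$. Indeed, an adjoint solution that annihilates $g$ on an interval does so at all later times, by analyticity. But the state converges to an equilibrium with controllable linearization, so the adjoint solution is zero.

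It suffices to prove, for all $i$ and $j$, the density of the open conditions
$$
\varphi_\tau(\Gamma)\cap\Gamma=\emptyset\quad(1/j\le\tau\le j),\qquad\qquad \varphi_j(W_i)\cap\Gamma=\emptyset .
$$
Start from a field that is analytic inside $\Omega$. The solution through $x\in\Gamma$ is injective. Hence any variation of the input along a short piece of it near $x$ is induced by a variation of the feedback supported away from the balls. These variations fix the $W_i$ and move $\varphi_\tau(x)$ in all directions. They do the same to $\varphi_{-j}(x)$ when this point lies in some $W_i$. By compactness finitely many variations suffice. Sard's theorem applies, since $2\dim\Gamma+1<n$ and $\dim\Gamma+\dim W_i<n$.
\end{proof}

Given a field $X$ and a compact set $K$, call a point {\em safe} if it has a neighborhood whose forward orbit misses a neighborhood of $K$. The safe points form an open set.

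\begin{lemma}\label{channel}
Let $X$ be locally Lipschitz and forward complete, let $K$ be a smoothly embedded compact arc or circle, and let $Z$ be a smooth field near $K$. For $x\in K$, let $F(x)$ be the segment joining $X(x)$ and $Z(x)$. Suppose that
\begin{itemize}
\item[(i)] $0\notin F(x)$ on $K$ and, if $K$ is a circle, some $F(x)$ contains no vector tangent to $K$;
\item[(ii)] no solution of $X$ meets $K$ at two different times;
\item[(iii)] every forward orbit of $X$ starting on $K$ contains a safe point.
\end{itemize}
Then there are $T>0$ and a neighborhood $O$ of $K$ such that, for every cutoff $\chi$ supported in $O$, no solution of $(1-\chi)X+\chi Z$ meets $\supp\chi$ at two times more than $T$ apart.
\end{lemma}

\begin{proof}
Otherwise there are cutoffs $\chi_j$, supported within distance $1/j$ of $K$, and solutions $x_j$ that lie in $\supp\chi_j$ at time $0$ and at a time $t_j\to\infty$. Outside $\supp\chi_j$ they follow $X$, so they are uniformly bounded on bounded time intervals. By the convergence theorem for differential inclusions \cite{AUB}, a subsequence converges locally uniformly to a locally Lipschitz curve $x(\cdot)$ with $x(0)\in K$. This curve follows $X$ off $K$, and $\dot x\in F(x)$ at almost every time at which $x\in K$.

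By (ii), the times at which $x\in K$ form an interval. Almost everywhere on it, $\dot x$ is tangent to $K$. Orient $K$, and let $K_+$ and $K_-$ be the sets where $F$ contains a positive or a negative tangent vector, respectively. They are compact. By (i) they are disjoint, and neither is a whole circle. So, on that interval, $x$ stays in one of them and moves monotonically, with speed bounded below. The interval is therefore bounded.

Afterwards $x$ follows $X$ and, by (iii), is at a safe point at some time $t$. For large $j$ the forward $X$-orbit of $x_j(t)$ misses $\supp\chi_j$. This contradicts $t_j\to\infty$.
\end{proof}

\subsection{Creating the desired well}

\begin{lemma}\label{well}
Under the hypotheses of Proposition \ref{main} there is a smooth admissible ordered field, equal to $X_0$ outside a compact set and to $Y$ on $\Gamma$, whose Morse sets are hyperbolic critical orbits. They are
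\begin{itemize}
\item the target $\Gamma$, which is attracting;
\item a critical orbit $\Gamma'$ of the same kind and of index one;
\item $\nu$ equilibria of index at most $n-2$ with controllable linearization, the sinks among which satisfy {\em H2}.
\end{itemize}
\end{lemma}

\begin{proof}
The states that can be steered into the domain of attraction of $\Gamma$ under $Y$ form an open set. Hence {\em H2} survives the small displacements of the sinks that occur below.

{\em Step 1: a regulator that crosses $\Gamma$.} We seek a regulator $X$, satisfying the conclusions of Lemma \ref{generic}, such that $b:=X-Y$ is nonzero and not tangent to $\Gamma$ at every point of $\Gamma$.

If $\Gamma$ is a point, add to $X_0$, if necessary, a small multiple of $g_1$ near $\Gamma$, so that $\Gamma$ is not an equilibrium. Then apply Lemma \ref{generic}.

If $\Gamma$ is periodic, it contains no equilibrium by {\em H1}, and Lemma \ref{generic} turns $X_0$ into a regulator $X_1$. Since $X_1$ has no periodic orbit, $X_1\ne Y$ at some $x\in\Gamma$. Put $Z=Y+\delta g_1$, where $\delta\ne0$ is small and its sign is such that $Y(x)$ is not on the segment from $X_1(x)$ to $Z(x)$. As $\Gamma\cap\cale=\emptyset$, the only admissible velocity tangent to $\Gamma$ is $Y$, so (i) of Lemma \ref{channel} holds with $K=\Gamma$. Condition (ii) holds by construction, and (iii) holds because the points of $\cala(X_1)$ are safe.

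Take $\chi=1$ near $\Gamma$, with small support disjoint from $\cala(X_1)$. Every solution of $X_2=(1-\chi)X_1+\chi Z$ follows $X_1$ outside a bounded time interval. Those bounded on $\rea$ thus lie in $\cala(X_1)$. So $X_2$ is a regulator with the same equilibria as $X_1$, and $X_2-Y=\delta g_1$ on $\Gamma$. Applying Lemma \ref{generic} to $X_2$ gives $X$. On $\Gamma$, the vector $b$ is a nonzero element of $\im g$, while $Y\notin\im g$, as required.

{\em Step 2: coordinates.} Let $Q$ be a smooth function near $\Gamma$, comparable to $\dist(\cdot,\Gamma)^2$, with $YQ\le-2\kappa Q$ and $\kappa>0$ \cite{HAU}. Put $c:=-bQ$. On $\Gamma$ we have $c=0$, $Yc=0$ and
$$
Xc=bc=-\nabla^2Q(b,b)<0.
$$
Let $\pi$ be the projection along the flow lines of $b$ onto the hypersurface $\{c=0\}$, and put $W:=Q\circ\pi$. Then $(c,\pi)$ are coordinates near $\Gamma$, and $bW=0$. At points where $c=0$ we have $dW=dQ$, since both annihilate $b$. Moreover $|dW|=O(\sqrt W)$. Hence, along any field $Y+\lambda(x)b$,
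\begin{equation}\label{issW}
\dot W=YW\le-2\kappa W+C_0|c|\sqrt W\le-\kappa W+C_1c^2
\end{equation}
for some constants $C_0,C_1>0$. Define
$$
D:=\{|c|\le r,\ W\le\rho\},\qquad D':=\{|c|\le r/2,\ W\le\rho/2\},\qquad \rho:=4C_1r^2/\kappa .
$$
By \eqref{issW}, $\dot W<0$ on $D\cap\{W\ge\rho/2\}$. So solutions of $X$ leave $D$ only through the face $c=-r$.

For small $r$ they never return. Indeed, a returning solution must first leave a fixed neighborhood of $\Gamma$ in which $Xc<0$, which bounds the return time from below. The return time is bounded from above because $\cala(X)$ misses $\Gamma$ and attracts compact sets uniformly. If returns occurred for arbitrarily small $r$, some solution would meet $\Gamma$ twice. We also take $r$ so small that $D\cap\cala(X)=\emptyset$.

{\em Step 3: the well.} For $0<\mu<r/2$, let $Y_\mu=Y+\lambda b$ be the field with
\begin{equation}\label{sn}
\dot c=-c(c+\mu).
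\end{equation}
Here $\lambda=0$ on $\Gamma$ and $\lambda=O(r)$ on $D$, so $Y_\mu$ is admissible for small $r$. Replace $X$ by $(1-\chi)X+\chi Y_\mu$, where the cutoff $\chi$ is supported inside $D$ and equals $1$ near $D'$.

In $D$ we still have $\dot c<0$ for $|c|\ge r/2$, and $\dot W<0$ for $W\ge\rho/2$. A solution that remains in $D$ as $t\to+\infty$, or as $t\to-\infty$, therefore ends up in $D'$, where \eqref{sn} holds. Its limit set lies in the level $c=0$ or in the level $c=-\mu$. By \eqref{issW} and \eqref{sn}, the only invariant set in the first level is $\Gamma$, which is hyperbolic and attracting. For small $\mu$ the dynamics in the second level is $C^1$-close to that in the first. Its only invariant set is then a hyperbolic critical orbit $\Gamma'$, which attracts within the level and repels across it.

Solutions that leave $D$ follow $X$ forever. A solution that is bounded on $\rea$ and lies outside $D$ in the distant past belongs to the old attractor, and never meets $D$. So the new field is ordered, with $\Gamma$ first, then the old equilibria, and $\Gamma'$ last.
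\end{proof}

\subsection{Draining an undesired well by pumping}

To remove a sink, we lift its solutions slowly along an arc of assignable equilibria, eject them at the top, and lead them to $\Gamma$. The ejection is described by a model on the linear system
\begin{equation}\label{lin}
\dot c=v,\qquad \dot w_1=c-w_1,\qquad \dot w_i=w_{i-1}-w_i\quad(2\le i\le n-1).
\end{equation}

\begin{lemma}\label{model}
There is a smooth feedback $v=v_*(c,w)$ for \eqref{lin} with the following properties.
\begin{itemize}
\item[(a)] $v_*=2c$ near the origin, $v_*\le0$ on $\{c=0\}$, and $v_*=-1$ on $\{c\ge0\}$ outside a compact set.
\item[(b)] The closed loop is ordered. Its Morse sets are, in increasing order, a sink in $\{c<0\}$, the origin, and a hyperbolic equilibrium of index two in $\{c>0\}$.
\item[(c)] The origin is hyperbolic of index one. Its unstable branch in $\{c>0\}$ comes back to $\{c=0\}$ and crosses it transversally.
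\end{itemize}
\end{lemma}

\begin{proof}
Write $z=w_1$ and $\eta=(w_2,\dots,w_{n-1})$. Let $h$ be smooth and convex, with $h=0$ for $z\le1$ and $h=4(z-2)$ for $z\ge3$. Then $2z-h(z)$ is positive on $(0,4)$ and negative for $z>4$. The planar system $\dot c=2c-h(z)$, $\dot z=c-z$ is a pumped oscillator:
$$
\ddot z=\dot z+2z-h(z),\qquad E:=\tfrac12\dot z^2-z^2+\int_0^z h,\qquad \dot E=\dot z^2 .
$$
It has a saddle at the origin and an unstable focus at $c=z=4$.

On the unstable branch $\sigma$ that enters $c>0$ we have $E>0$. So $z$ increases beyond $4$, and then turns back, because the equation is linear and oscillatory for $z\ge3$. Since $E$ keeps increasing, $z$ then decreases monotonically to $0$, where $c=\dot z<0$. Thus $\sigma$ reaches $c=0$. At that point $\dot c=-h(z)<0$, since solutions starting on $\{c=0,\ h=0\}$ remain there. Let $\Delta$ be the compact region between $\sigma$ and the line $c=0$. It contains the segment $0\le c=z\le4$.

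Take a cutoff $\chi_1(c,z)$ equal to $1$ near $\Delta$, and $c_1$ such that $c<c_1$ on its support. Take a cutoff $\chi_2(\eta)$ equal to $1$ near $[0,c_1]^{n-2}$. With $\chi=\chi_1\chi_2$, put
$$
v_*=\chi\,(2c-h(z))-(1-\chi)\quad(c\ge-1),\qquad\qquad v_*=-(c+3)\quad(c\le-2),
$$
and interpolate with negative values. Then (a) holds, and all solutions are bounded in forward time. In $\{c<0\}$ the coordinate $c$ is monotone and all solutions tend to the sink at $c=-3$. A nonconstant solution that is bounded on $\rea$ and lies in this half-space comes from the origin.

On a compact invariant set in $\{c\ge0\}$, all coordinates lie in $[0,c_1]$. The same is true on the upper unstable branch of the origin until it returns to $c=0$. So $\chi_2=1$ near these sets, and $(c,z)$ obeys a planar system. This gives (c).

In the half-plane $c\ge0$, the planar system has only two equilibria, the saddle and the focus. A closed orbit there would surround the focus and could not cross $\sigma$. It would lie in $\Delta$, where $E$ increases, which is impossible. There is no cycle of connections either, since $\sigma$ leaves the half-plane and the focus is a source. By the Poincar\'e--Bendixson theorem, every limit set in the half-plane is an equilibrium. As $\eta$ is the state of a stable filter driven by $z$, (b) follows.
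\end{proof}

\begin{lemma}\label{drain}
Let $\cale$ be thin. Let $X$ be a smooth admissible ordered field whose Morse sets are hyperbolic critical orbits with thin unstable manifolds, one of them being the attracting target $\Gamma$. Let $\bar x\notin\Gamma$ be a sink with controllable linearization, from which every neighborhood of $\Gamma$ can be reached.

Then there is a smooth admissible ordered field with the same Morse sets, except that $\bar x$ is replaced by a hyperbolic equilibrium of index two. It equals $X$ outside a compact set and near the other Morse sets.
\end{lemma}

\begin{proof}
Denote by $\Lambda_i$ the Morse sets other than $\bar x$.

{\em Step 1: normal form.} By Heymann's lemma \cite{HEY}, a preliminary feedback makes the linearization at $\bar x$ controllable from $g_1$ alone. If $y$ is its Brunovsk\'y output, the coordinates $w_i=(d/dt+1)^{n-1-i}y$ and $c=(d/dt+1)^{n-1}y$ bring it to the form \eqref{lin}. Straightening $g_1$, we get coordinates centered at $\bar x$ in which the fields
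\begin{equation}\label{nf}
\dot c=v,\qquad\dot w=q(c,w)
\end{equation}
are admissible for small $|v|$, and the linear part of $q$ is that of \eqref{lin}.

Let $w_e(c)$ solve $q(c,w_e(c))=0$. Near $\bar x$, in a suitable Euclidean norm,
\begin{equation}\label{iss}
\frac{d}{dt}|w-w_e(\bar c)|\le-\kappa|w-w_e(\bar c)|+C|c-\bar c|
\end{equation}
for some $\kappa,C>0$, every small constant $\bar c$ and every $v$.

We may assume that $X$ is \eqref{nf} with $v=-c$ near $\bar x$. Indeed, the stabilizing gains of a linear system $(A_0,B_0)$ form a connected set, namely the image under $(S,L)\mapsto LS^{-1}$ of the convex set
$$
S>0,\qquad A_0S+B_0L+(A_0S+B_0L)^\top<0 .
$$
So two such gains are joined by a finite chain in which neighbors share a quadratic Lyapunov function. We pass from each feedback to the next with a cutoff, inside a small sublevel set of their common function. This changes neither the Morse sets nor their order.

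Fix a small box $B:=\{|c|\le r,\ |w|\le2Cr/\kappa\}$ on which $v=-c$. By \eqref{iss}, it remains forward invariant under any change of $v$ supported in its interior.

{\em Step 2: the arc.} For a small $c_*>0$, put
$$
x_*:=(c_*,w_*),\quad w_*:=w_e(c_*),\qquad I:=\{(c,w_e(c))\;|\;0\le c\le c_*\},\qquad B_-:=B\cap\{c<c_*\}.
$$
We may assume that $x_*\notin\cala(X)$. Indeed, for small $c_*$ the piece $\varphi_{[-1,0]}(x_*)$ lies inside $B$, and the linearization of \eqref{nf} along it is controllable. A small change of $v$ near interior points of this piece moves $\varphi_{-1}(x_*)$ off the thin set $\cala(X)$. The earlier part of the new backward orbit does not meet the change, so it is unbounded. From now on $X$ is the changed field and $v_0:=Xc$. We still have $c\,v_0<0$ on $B\cap\{c\ne0\}$, so the Morse sets and their order are the same.

{\em Step 3: a path to the target.} Let $V_\Gamma$ be a smooth local Lyapunov function of $\Gamma$ under $X$, with a small compact sublevel set $\{V_\Gamma\le\ell_0\}$. Starting from $x_*$, follow $X$ to a neighborhood of $\bar x$, steer to $\bar x$, rest there for one time unit, and steer into $\{V_\Gamma<\ell_0\}$. Because of the rest, the linearization along this path is controllable.

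Smooth the input away from $t=0$, and apply Lemma \ref{paths}(a) with $S$ the backward orbit of $x_*$. We obtain a smooth input $u_0$ on $[0,T]$, with a solution $\beta_0$ from $x_*$ that ends in $\{V_\Gamma<\ell_0\}$ and has controllable linearization. On some interval $[0,t_0]$ it lies inside $B$ and has $\dot c<0$.

The union of $\cala(X)$ and the forward orbits of $\beta_0([t_0,T])$ is compact and misses $x_*$. Choose a closed ball $B_*\subset B$ around $x_*$ that misses this union. Since $\cala(X)$ is asymptotically stable, the forward $X$-orbits of a whole neighborhood of $\beta_0([t_0,T])$ miss $B_*$.

{\em Step 4: flattening the arc.} Take a cutoff $\theta$, supported inside $B$ and equal to $1$ near $I$, with
$$
\supp\theta\cap\{c\ge c_*\}\subset B_*^+:=B_*\cap\{c\ge c_*\}.
$$
For small $\delta>0$ define
$$
v_1:=\begin{cases}
\delta\,v_*\big((x-x_*)/\delta\big), & c\ge c_*,\\
\psi(c)\,\delta\,v_*\big(0,(w-w_*)/\delta\big), & 0\le c\le c_*,\\
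-c\,e^{1/c}, & c<0.
\end{cases}
$$
Here $\psi$ is a cutoff with $\psi(c_*)=1$, supported so close to $c_*$ that the middle expression vanishes near $I$. Let $X'$ equal $X$ outside $B$, and be \eqref{nf} with $v=v':=(1-\theta)v_0+\theta v_1$ in $B$. This field is admissible, locally Lipschitz, and smooth outside $B_*^+$. The arc $I$ consists of equilibria, and
\begin{equation}\label{pos}
v'\ge0\quad\text{near } I .
\end{equation}

On $B\cap\{c\le c_*\}$ we have $c\,v'\le0$. So this set and $B_-$ are forward invariant, and $c$ is monotone in them. By \eqref{iss}, their solutions converge to equilibria, that is, to points of $I$. Those in $B_-$ converge to points of $I\setminus\{x_*\}$, and these points are Lyapunov stable. A solution that stays in $B\cap\{c\le c_*\}$ for all negative times also converges backwards to a point of $I$. Its coordinate $c$ is then constant in the distant past, because $|c|$ is nonincreasing and $v'=0$ near $I$ for $0\le c\le c_*$. By \eqref{iss} it is an equilibrium.

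On $B\cap\{c\ge c_*\}$ we have $v'<0$, except within distance $O(\delta)$ of $x_*$. On a compact invariant subset, $\dot c$ vanishes where $c$ is maximal, so $c-c_*=O(\delta)$ on the whole subset. By \eqref{iss} the subset lies within distance $R\delta$ of $x_*$, with $R$ independent of $c_*$ and $\delta$. We take $R$ large enough to contain the branch in Lemma \ref{model}(c) up to its crossing.

In the variable $(x-x_*)/\delta$, on the upper half of the ball of radius $2R$, the field $X'$ is the closed loop of Lemma \ref{model} plus an error in $\dot w$. This error is defined on the whole ball and has $C^1$-size $O(c_*+\delta)$. Cut it off and apply {\em F2}. If $c_*$ was chosen small enough, and $\delta$ is small, we obtain the following.
\begin{itemize}
\item $X'$ has a hyperbolic equilibrium $s$ of index two in the interior of $B_*^+$, with no homoclinic orbit.
\item Every solution in $B$ converges to $s$ or to a point of $I$.
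\item A nonconstant solution that stays in $B$ for all negative times either comes from $s$, or is the unique branch $\sigma$ that comes from $x_*$.
\item The branch $\sigma$ enters $B_-$ transversally. We fix $x_1\in\sigma\cap B_-$ just after the crossing, so that $X'c<0$ at $x_1$ and $|x_1-x_*|=O(\delta)$.
\end{itemize}

Let $\calg$ be the set of points whose forward $X'$-orbit misses $B_*^+$. It contains $B_-$. It also contains every point whose forward $X$-orbit misses $B_*$, because such an orbit can meet $\supp\theta$ only in $B_-$. Solutions starting in $\calg$ converge to some $\Lambda_i$ or to a point of $I\setminus\{x_*\}$. Since $\cala(X)$ misses $B_*$, the manifolds $W^u(\Lambda_i)$ of $X'$ lie in $\calg$. They are therefore smooth and thin.

{\em Step 5: the channel.} For small $\delta$, the solution from $x_1$ with input $u_0$ is close to $\beta_0$. It has controllable linearization and ends in $\{V_\Gamma<\ell_0\}$. It lies in the interior of $\calg$: on $[0,t_0]$ because $c$ decreases, and on $[t_0,T]$ by Step 3. Apply Lemma \ref{paths} to the field $X'$ on $M\setminus B_*^+$, with
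$$
S=\cale\cup I\cup\sigma\cup\bigcup_iW^u(\Lambda_i).
$$
Stop the resulting path $\beta$ when it first meets $N:=\{V_\Gamma\le\ell\}$, where $\ell$ is a regular value of $V_\Gamma\circ\beta$ between $V_\Gamma(\beta(T))$ and $\ell_0$. Its image $K$ is an embedded arc in the interior of $\calg$. Extending the input off $K$ gives a smooth admissible field $Z$ near $K$ that has $\beta$ as a solution.

We check the hypotheses of Lemma \ref{channel} for $X'$, $Z$ and $K$. Condition (i) holds at $x_1$ because both fields decrease $c$, and elsewhere because $K\setminus\{x_1\}$ misses $\cale$. Condition (ii) follows from Lemma \ref{paths}(b), since forward orbits from $K$ miss $B_*^+$ and $K$ meets no critical orbit.

For (iii), it suffices to show that the points of $I\setminus\{x_*\}$ and of the $\Lambda_i$ are safe. The former are stable equilibria outside $K$, hence safe. For the latter we use induction on the order. A point of $W^u(\Lambda_i)\setminus\Lambda_i$ is safe, because its forward orbit misses $K$ and tends to a lower $\Lambda_j$ or to a point of $I\setminus\{x_*\}$. A solution starting close to $\Lambda_i$ either stays near $\Lambda_i$, or leaves close to a fixed compact subset of $W^u(\Lambda_i)\setminus\Lambda_i$. So the points of $\Lambda_i$ are safe. In particular, $W^u(\Lambda_i)$ misses a neighborhood of $K$.

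Put $X'':=(1-\chi)X'+\chi Z$, with $\chi$ chosen as follows. First take a cutoff $\chi_0$ equal to $1$ near $K$. Its support is so small that
\begin{itemize}
\item it lies in $\calg$ and in the set $O$ of Lemma \ref{channel};
\item it misses $I$ and all the $W^u(\Lambda_i)$;
\item it meets $N$ only where $ZV_\Gamma<0$;
\item it meets the part of $\sigma$ preceding $x_1$ only in a small ball around $x_1$, in which $X'c<0$ and $Zc<0$.
\end{itemize}
Inside that ball, multiply $\chi_0$ by a smooth step that is $0$ for $c\ge c(x_1)$ and $1$ for $c\le c(x_1)-\varepsilon$. This gives $\chi$. Under $X''$, the branch $\sigma$ reaches $x_1$ unchanged and crosses the step in time $O(\varepsilon)$. For small $\varepsilon$ it then follows $Z$ along $K$ into $N$. Since $X''V_\Gamma<0$ on $N\setminus\Gamma$, it converges to $\Gamma$.

We claim that $X''$ is ordered, with Morse sets
\begin{equation}\label{order}
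\Gamma\;<\;I\;<\;(\text{the other }\Lambda_i,\text{ in their old order})\;<\;s .
\end{equation}
By Lemma \ref{channel}, each solution follows $X'$ outside a bounded time interval, so it tends to one of these sets. A solution that is bounded on $\rea$ also comes from one of them. Suppose that it lies in none of them.
\begin{itemize}
\item If it comes from $\Lambda_i$, it misses $\supp\chi$ and tends to $I$ or to a lower $\Lambda_j$.
\item If it comes from $I$, it is $\sigma$ and tends to $\Gamma$.
\item If it comes from $s$, it either misses $\supp\chi$, or leaves it for the last time at a point of $\calg$. In neither case does it tend to $s$.
\end{itemize}
This proves the claim.

{\em Step 6: pumping along the arc.} By \eqref{pos}, $X''c\ge0$ on a compact neighborhood $O_I$ of $I$ that does not contain $s$. Using a cutoff, add a small constant $\varepsilon'>0$ to $v$ on $O_I$. Then smooth the feedback near $B_*\cap\{c=c_*\}$, with an error in $\dot c$ below $\varepsilon'/2$. Both changes can be made arbitrarily small and supported away from $s$ and the $\Lambda_i$.

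The new field is smooth and admissible. By {\em F2} and \eqref{order} it is ordered, and its Morse sets are the $\Lambda_i$, the point $s$, and a compact invariant subset of $O_I$. The last one is empty, because $\dot c>0$ on $O_I$.
\end{proof}

\subsection{Assignment of the energy function}

\begin{proof}[Proof of Proposition \ref{main}]
Start from the field of Lemma \ref{well}, and apply Lemma \ref{drain} in turn to each sink other than $\Gamma$. This is possible because the unstable manifolds of $\Gamma'$ and of the new equilibria have dimension at most $2\le n-2$. We obtain a smooth admissible ordered field $X$, equal to $X_0$ outside a compact set and to $Y$ on $\Gamma$. Its Morse sets $\Lambda_i$ are $\Lambda_1=\Gamma$, the saddle $\Gamma'$, and $\nu$ saddle equilibria.

Write $d_i=\dist(\cdot,\Lambda_i)$. By hyperbolicity there is, near $\Lambda_i$, a smooth $Q_i=O(d_i^2)$ with $XQ_i\le-d_i^2$. It is the difference of quadratic Lyapunov forms for the stable and unstable parts of the normal linearization. Take $V$ from {\em F1} and cutoffs $\chi_i$ with small supports, equal to $1$ near $\Lambda_i$. For small $\varepsilon>0$, the proper function
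$$
H:=V+\varepsilon\sum_i\chi_iQ_i
$$
is constant on each $\Lambda_i$, has $XH<0$ elsewhere, and satisfies $XH\le-\varepsilon d_i^2$ near $\Lambda_i$.

Integrating along solutions, we find $a>0$ such that $H-H(\Lambda_i)\ge a\,d_i^2$ on the local stable manifold, and $H-H(\Lambda_i)\le-a\,d_i^2$ on the local unstable manifold. The tangent spaces of these manifolds span the whole tangent space. So $\Lambda_i$ is critical for $H$, and the normal Hessian is nondegenerate, with the same index as $\Lambda_i$. Hence $\Gamma$ is the only local minimum, and $H(\Gamma)=0$. This is {\em S1}.

The conditions in {\em S2} are convex in $(\calj,\calr)$. By a partition of unity it suffices to meet them locally.

Near an equilibrium, the components of $\nabla H$ in an orthonormal frame are coordinates, so $X=F\nabla H$ with $F$ smooth. The bound on $XH$ gives $F+F^\top<0$ near the equilibrium. We take for $\calj$ and $-\calr$ the skew-symmetric and symmetric parts of $F$.

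At other points we first find a smooth $\calr>0$ with $XH=-\nabla^\top H\,\calr\,\nabla H$. Where $\nabla H\ne0$, take $\calr=-(XH/|\nabla H|^2)I_n$. Near a point of a critical circle, some $n-1$ components $y$ of $\nabla H$ are normal coordinates. For small $a>0$, Taylor's formula gives $XH+a|\nabla H|^2=-y^\top Sy$ with $S$ smooth and positive definite, and we take $\calr=aI_n+\diag(S,0)$.

In both cases $\xi:=X+\calr\nabla H$ is orthogonal to $\nabla H$. Therefore
$$
\calj:=\frac{\xi\,\nabla^\top H-\nabla H\,\xi^\top}{|\nabla H|^2}
$$
satisfies $\calj\nabla H=\xi$, which is \eqref{ph}. Near a critical circle, $|\calj|=O(1/d_i)$.
\end{proof}

\subsection{Discussions}

\begin{remark}
Suppose that a smooth feedback stabilizes a linearly controllable equilibrium globally asymptotically and locally exponentially. Then Assumption \ref{ass1} holds with $\nu=1$. For $n\ge4$, every periodic target satisfying {\em H1} and {\em H2} thus has a global sombrero with one saddle point and one saddle cycle, however complicated the orbit is.
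\end{remark}

\begin{remark}
Under Assumption \ref{ass1}, condition {\em H2} is necessary. A sink of $X_0$ can be steered to every nearby state, and in a global sombrero design almost all of these states converge to $\Gamma$.
\end{remark}

\begin{remark}
By {\em F2}, the list of critical orbits and almost global convergence persist under $C^1$-small model errors with compact support. The target is then replaced by its continuation.
\end{remark}

\begin{remark}
Proposition \ref{main} imposes no further structure on $\calj$, $\calr$ and $H$. In particular, the closed loop of a mechanical system need not be mechanical. The proof also gives no bound on gains or transients, and the passage along the arc $I$ may be slow.
\end{remark}

\begin{remark}
Several ingredients have earlier sources. The idea of pumping in undesired wells is from \cite{AST}. Lemmas \ref{well} and \ref{drain} are versions, under the constraint \eqref{sys}, of the creation and cancellation of round and ordinary handles \cite{ASI,MIL}. The use of generic controllable linearizations follows Coron \cite{COR}, and chains of local gains appear in \cite{BEN}. Energy functions for flows with finitely many hyperbolic critical orbits are due to Meyer \cite{MEY}. Passing from a Lyapunov function to the form \eqref{ph} is known \cite{MCL,ORT}. What is new is the existence of an admissible flow of this kind.
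\end{remark}

\section{Triple Integrator Example}
\label{sec5}

The system
\begin{equation}\label{triple}
\dot x_1=x_2,\qquad\dot x_2=x_3,\qquad\dot x_3=u\in\rea
\end{equation}
is controllable and satisfies Assumption \ref{ass1} with $\nu=1$. Its set $\cale$ is the $x_1$-axis, which is thin. If Proposition \ref{main} held for $n=3$, two saddles would suffice for every periodic target that misses this axis.

\begin{proposition}\label{three}
For every $j\ge1$, the system \eqref{triple} has a periodic target, satisfying {\em H1} and {\em H2}, for which every global sombrero design has at least $(j+1)\log3/\log6$ saddles.
\end{proposition}

\begin{proof}
By a theorem of Vassiliev \cite{VAS}, every tame knot type is represented by an embedded curve $(y,\dot y,\ddot y)$ with $y$ smooth and periodic. Let $\Gamma$ be such a curve for the connected sum of $j$ trefoils. After a small perturbation of $y$ it misses $\cale$. Its transverse linearization is a quotient of a controllable linear system, so $\Gamma$ is a target.

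Suppose that $H$ satisfies {\em S1} with $k$ saddles. Perturb $H$ near each saddle circle, replacing the circle by two nondegenerate critical points of consecutive indices. There are now at most $k$ critical points of index two.

For large $\ell$, the set $\{H\ge\ell\}$ is the product of a level set and a half-line. It is connected and simply connected, because $\rea^3$ is simply connected at infinity. For small $\varepsilon>0$, the set $\{H\ge\varepsilon\}$ is homotopy equivalent to $\rea^3\setminus\Gamma$. By Morse theory for $-H$, it is obtained from $\{H\ge\ell\}$ by attaching cells, at most $k$ of which have dimension one.

So the knot group is generated by $k$ elements, and has at most $6^k$ homomorphisms to the symmetric group on three letters. The connected sum of $j$ trefoils has $3^{j+1}$ Fox three-colorings, which define distinct homomorphisms. Hence $6^k\ge3^{j+1}$.
\end{proof}

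\section{Pendulum Example}
\label{sec6}

\subsection{Weakly actuated mechanical systems}

Consider a frictionless analytic mechanical system on a compact connected configuration manifold of dimension $N\ge2$:
\begin{equation}\label{mech}
\dot q=\nabla_pH_0,\qquad\dot p=-\nabla_qH_0+G(q)u,\qquad H_0=\tfrac12p^\top{\bf M}^{-1}(q)p+P(q).
\end{equation}
Here ${\bf M}>0$, $P\ge0$, and $G$ has full rank. The passive output is $y=G^\top\dot q$. The set $U$ is any open convex neighborhood of $0$, however small.

\begin{proposition}\label{mechpro}
Suppose that
\begin{enumerate}
\item[\em H3] the critical points of $P$ are nondegenerate, and the linearization of \eqref{mech} at each of them is controllable;
\item[\em H4] the only motions with $u\equiv0$ and $y\equiv0$ are equilibria.
\end{enumerate}
Then every equilibrium target, and every periodic target disjoint from $\cale$, has a global sombrero design. The number of saddles is the number of critical points of $P$ plus one.
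\end{proposition}

\begin{proof}
The set $\cale$ lies in $\{p=0\}$, which has codimension $N\ge2$. So {\em H1} holds.

Let $X_0$ be given by $u=-\varepsilon y/\sqrt{1+|y|^2}$ with $\varepsilon>0$ small. Then $\dot H_0=y^\top u\le0$ and, by {\em H4}, $H_0$ is constant only along equilibria. These are the critical points of $P$, at rest. The linearized closed loop at one of them is
$$
{\bf M}\ddot q+\varepsilon GG^\top\dot q+(\nabla^2P)\,q=0.
$$
Zero is not an eigenvalue. An eigenvalue $i\omega\ne0$ with mode $\phi$ would give $G^\top\phi=0$ and $(\nabla^2P-\omega^2{\bf M})\phi=0$, contradicting controllability. The quadratic part of $H_0$ is nonpositive on the unstable subspace, and positive definite on the $N$-dimensional space of momenta. So the index is at most $N\le2N-2$, and Assumption \ref{ass1} holds.

It remains to verify {\em H2}. The system is reversible under $(t,p)\mapsto(-t,-p)$, so reachability is an equivalence relation among the equilibria of $X_0$. Suppose that the $X_0$-solution from $x$ tends to $\bar x$. The solutions from nearby states pass through states that can be reached from $\bar x$, and they can be steered exactly to their own limits. These limits are thus equivalent to $\bar x$. Hence the states attracted to one equivalence class form an open set and, by connectedness, there is only one class. Every state can be steered to an equilibrium. By reversibility, every state can be reached from every equilibrium. Proposition \ref{main} now applies.
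\end{proof}

\subsection{The $N$-link pendulum}

Consider a planar chain of $N\ge2$ point masses $m_i>0$ on massless rods of lengths $l_i>0$, with a fixed pivot, under gravity $\gamma>0$ and without friction. The angles $q_i$ are measured from the downward vertical. The only input is a torque at the pivot, with $|u|<u_{\max}$. The set $\cale$ consists of the states at rest in which rods $2,\dots,N$ are vertical.

\begin{corollary}
The following hold for all $N\ge2$, all masses and lengths, and every $u_{\max}>0$.
\begin{enumerate}
\item[\em P1] Every periodic target disjoint from $\cale$ has a global sombrero design with $2^N$ saddle points and one saddle cycle.
\item[\em P2] The inverted position is almost globally stabilized by a smooth static feedback with $|u|<u_{\max}$. The closed loop is \eqref{ph}, with $\calj$ and $\calr>0$ smooth everywhere. The energy $H$ is a proper Morse function with $2^N+2$ critical points and a single local minimum.
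\end{enumerate}
\end{corollary}

\begin{proof}
With $\mu_i=m_i+\dots+m_N$, the potential is $P=\gamma\sum_i\mu_il_i(1-\cos q_i)$. It has $2^N$ critical points, all nondegenerate. Let $\xi_i$ be the horizontal displacement of mass $i$ from one of them. The linearization is
$$
m_i\ddot\xi_i=\tau_{i+1}(\xi_{i+1}-\xi_i)-\tau_i(\xi_i-\xi_{i-1}),
$$
with the additional term $\pm u/l_1$ for $i=1$. Here $\xi_0=0$, $\tau_{N+1}=0$, and $\tau_i=\pm\gamma\mu_i/l_i\ne0$ for $i\le N$. A mode with $\xi_1=0$ has $\xi_2=\dots=\xi_N=0$ by recursion. So {\em H3} holds.

For {\em H4}, take a free motion with $q_1$ constant. The pivot exerts a force along the first rod. The component of the total momentum normal to that rod therefore changes at the constant rate $-\gamma\mu_1\sin q_1$. It is bounded, so the first rod is vertical.

Suppose that rods $1,\dots,i$ are vertical and at rest, with $i<N$, and let $T_{i+1}$ be the tension in the next rod. The horizontal balance at mass $i$ gives $T_{i+1}\sin q_{i+1}\equiv0$. By analyticity, one factor vanishes identically. If $T_{i+1}\equiv0$, the center of mass of the remaining chain falls freely forever, which is impossible. So rod $i+1$ is also vertical and at rest, and {\em H4} follows by induction.

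The inverted position is a target by {\em H3}. Both claims now follow from Proposition \ref{mechpro}.
\end{proof}

\section{Concluding Remarks}
\label{sec7}

For analytic systems of order at least four that satisfy Assumption \ref{ass1} and {\em H1}, a locally exponentially stabilizable target has a global sombrero design if and only if it can be approached from the sinks of the regulator. The number of saddles in our design does not depend on the shape of the target. For order three, knotted orbits rule out any such bound.

The following questions are not settled here.
\begin{itemize}
\item For which systems and targets can the saddle $\Gamma'$ be removed?
\item For which third-order systems does some finite number of saddles always suffice?
\item Can the construction give useful bounds on gains and convergence times, or a closed loop with mechanical structure?
\end{itemize}

\end{document}
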